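# The Optimal Overhead of Offline-to-Online Value Adaptation with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regret that a learner must pay to verify a pretrained $Q$-function online. When every error of that function has size at least $\beta$, Li and Zhang (2026) bound this overhead by $\widetilde O(H^4dL/\beta)$, where $H$ is the horizon, $d$ is the generalized eluder dimension and $L$ is a log covering number. We show that for every fixed $H$, with $L\le d$ and $\beta\lesssim L^{-1/2}$, the optimal overhead is

$$\widetilde\Theta\big(d\,L^{1-2^{-H}}/\beta\big).$$

The lower bound holds for every learner that keeps a worst-case $\sqrt K$ guarantee, and it is incurred when the pretrained function is exactly $Q^\star$. The upper bound comes from a new algorithm whose guarantee is never worse than the earlier one. For $H\ge3\log_2\log_2L$ we prove a lower bound of $\widetilde\Omega(H^3dL/\beta)$, so at long horizons at most one factor of $H$ can be saved.

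## 1 Introduction

Offline-to-online reinforcement learning (RL) starts from a pretrained value function and corrects it through interaction. The learner is not told where this reference is wrong. Some interaction must therefore go to checking it, even if it turns out to be perfect.

Li and Zhang (2026) analyze this cost under general function approximation. They assume that at each state-action pair the reference either equals $Q^\star$ or differs from it by at least $\beta$. If no policy meets an error with probability above $\rho$ at any stage, their algorithm O2O-LSVI has regret

$$\widetilde O\Big(\min\Big\{\frac{H^4dL}{\beta}+H^2\sqrt{\rho KdL},\;H^2\sqrt{KdL}\Big\}\Big)\tag{1}$$

over $K$ episodes, without knowing $\rho$. In their bound, $L$ covers both the value class and a class of bonuses. We call the term in $1/\beta$ the *overhead*. Their lower bound concerns references without separation and does not address this term. This leaves a question:

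> *How small can the overhead of verifying a separable reference be made?*

One might expect $dL/\beta$, the cost of learning $Q^\star$ to accuracy $\beta$. One might instead expect $d/\beta$, since testing one given function seems to need no union bound. The answer lies between the two and depends on the horizon. Our contributions are as follows.

- **A lower bound at every horizon.** The overhead is at least $d\sqrt L/\beta$ for contextual bandits, $dL^{3/4}/\beta$ for two stages, and $dL^{1-2^{-H}}/\beta$ for any fixed $H$ (Theorem 4.1). For long horizons it is $\widetilde\Omega(H^3dL/\beta)$ (Theorem 4.2).
- **A matching algorithm.** O2O-Filter attains the exponent $1-2^{-H}$ under the assumptions of Li and Zhang (Theorem 6.1). It needs neither $\rho$ nor a bonus class.
- **The break-even point.** For every $\rho$ and every fixed $H\ge2$, we determine how many episodes must pass before a learner with a worst-case guarantee can profit from the reference (Corollary 6.2).

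## 2 Related Works

**Value Adaptation and Advice.** The closest work is Li and Zhang (2026), whose model we use. Their separation condition adapts one that Qu et al. (2024) impose on transition kernels. Golowich and Moitra (2022) study tabular $Q$-value predictions and trade performance under good predictions against robustness. We know of no earlier lower bound on the overhead in (1).

**RL with General Function Approximation.** The eluder dimension, and the layering and determinant arguments that we use with it, come from Russo and Van Roy (2013). The completeness assumption follows Wang et al. (2020), and the generalized dimension follows Agarwal et al. (2023). Our regression confidence set is that of GOLF (Jin et al., 2021). Li et al. (2022) use random sign matrices as classes of small eluder dimension. Jia et al. (2024) prove lower bounds in terms of the eluder dimension, but their classes have $L=O(\log K)$ and so do not reveal a power of $L$.

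**Favored Actions and Reliable Prediction.** Our lower bounds have the two-sided form of Lattimore (2015). Marinov and Zimmert (2021) use random contexts to make detecting a better policy as hard as identifying it. Each level of our construction uses that idea, analyzed by the second-moment method (Ingster and Suslina, 2003). The new step is to chain levels so that each supplies the separation for the one before it. Our certification problem resembles KWIK learning (Li et al., 2011). The solution uses specialists (Freund et al., 1997) indexed by a few guessed labels, as in Ben-David et al. (2009).

## 3 Preliminaries

An episodic MDP $M$ has horizon $H$, countably many states, finitely many actions, kernels $P_h$, and rewards in $[0,1]$ with means $r_h$. Each of $K\ge2$ episodes starts from a fixed initial distribution. We write $z_h^k=(s_h^k,a_h^k)$ and $R_h^k$ for the pair and reward at stage $h$ of episode $k$, and $\mathcal T_hV=r_h+P_hV$. By the performance-difference identity, the expected regret is

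$$\mathrm{Reg}(M)=\mathbb E\sum_{k=1}^K\sum_{h=1}^H\big(V_h^\star(s_h^k)-Q_h^\star(z_h^k)\big).$$

We call the summands *gaps*. For a list $S$ of pairs, $\|u\|_S^2=\sum_{z\in S}u(z)^2$.

**Assumption 3.1 (Completeness).** The learner has classes $\mathcal F_h$ of functions into $[0,H-h+1]$ such that $\mathcal T_hV\in\mathcal F_h$ for every $V$ with values in $[0,H-h]$. We set $\mathcal F_{H+1}=\{0\}$.

**Definition 3.2 (Complexities).** Let

$$D_h^2(z;S)=\sup_{f,f'\in\mathcal F_h}\frac{(f(z)-f'(z))^2}{\|f-f'\|_S^2+H^2},\qquad d_h=\sup_{z_1,\dots,z_K}\sum_{i=1}^KD_h^2(z_i;z_{<i}).$$

Put $d_{\mathcal F}=1+H^{-1}\sum_hd_h$ and $L_{\mathcal F}=1+\max_h\log\mathcal N_h$, where $\mathcal N_h$ is the size of a smallest subset of $\mathcal F_h$ that covers it in sup norm at scale $1/(KH)$.

**Definition 3.3 (Reference).** The learner is given $\beta\in(0,H]$ and functions $Q_{\mathrm{ref},h}$ into $[0,H]$. A pair is *accurate* at stage $h$ if $Q_{\mathrm{ref},h}=Q_h^\star$ there. The reference is *$\beta$-separable* if $|Q_{\mathrm{ref},h}-Q_h^\star|\ge\beta$ at all other pairs. It has *coverage* $\rho$ if every policy visits an inaccurate pair with probability at most $\rho$ at each stage.

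Tildes hide polylogarithmic factors in $d,H,K$ and $1/\beta$.

## 4 Verifying a Reference: Setup and Hardness

A learner that trusts the reference blindly has no regret when the reference is exact. A lower bound must therefore weigh regret under a good reference against regret under a bad one. Define

$$\gamma=\beta\min\Big\{(L/16)^{2^{-H}},\ \rho^{-1/(2^H-2)}\Big\},\tag{2}$$

where the second entry is $\infty$ if $\rho=0$ or $H=1$.

**Theorem 4.1 (Lower bound).** *Let $H\ge1$, $16\le L\le d$, $0<\beta\le1/(4\sqrt L)$ and $\rho\in[0,1]$. There are an MDP $M_0$, a finite family $\mathcal M$, a common reference, and a common class with $d_{\mathcal F}=\widetilde O(d)$ and $L_{\mathcal F}=\widetilde O(L)$, such that:*

1. *In $M_0$ and every $M\in\mathcal M$, the class is complete and the reference is $\beta$-separable.*
2. *In $M_0$ the reference has coverage $\rho$. If $\rho=0$, it equals $Q^\star$.*
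3. *Every learner satisfies*

$$\mathrm{Reg}(M_0)\ge\frac{dL}{256H\gamma}\qquad\text{or}\qquad\max_{M\in\mathcal M}\mathrm{Reg}(M)\ge\frac{\gamma K}{2}.$$

For $\rho=0$, the first alternative is at least $dL^{1-2^{-H}}/(256H\beta)$. The factor $L^{2^{-H}}$ is constant once $H\ge\log_2\log_2L$. Further stages can then be used to amplify noise and to hide where the error lies.

**Theorem 4.2 (Long horizons).** *Let $64\le L\le d$, $H\ge3\log_2\log_2L$ and $0<\beta\le H/(20\sqrt L)$. There are $M_0$, $\mathcal M$, a reference and a class as in Theorem 4.1, satisfying items 1 and 2 with $\rho=0$ and having a fixed initial state, such that every learner satisfies*

$$\mathrm{Reg}(M_0)=\Omega\Big(\frac{H^3dL}{\beta\log\log L}\Big)\qquad\text{or}\qquad\max_{M\in\mathcal M}\mathrm{Reg}(M)\ge\beta K.$$

A routine use of the same construction treats the other term of (1).

**Proposition 4.3.** *Let $16\le L\le d$, $\beta\le1/4$ and $\rho K\ge dL$. Every learner has regret at least $\sqrt{\rho KdL}/64$ on some complete, $\beta$-separable instance with coverage $\rho$, $d_{\mathcal F}=\widetilde O(d)$ and $L_{\mathcal F}=\widetilde O(L)$.*

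The proofs are in Appendix B.

**Remark 4.4 (Intuition for the exponent).** At the last stage, separation allows the reference to be tested with about $d/\beta^2$ samples. A stage that takes $n$ samples to test can conceal a gain of $\sqrt{dL/n}$. Suppose the preceding stage leads there with probability about $\beta/\sqrt{dL/n}$. The gain then raises the preceding values by about $\beta$, so they are separated from the reference even if their own perturbation is much smaller. Ruling out this rise takes $n'=\sqrt{ndL}/\beta$ visits to the preceding stage. After $H-1$ such steps, the regret $\sqrt{ndL}$ equals $dL^{1-2^{-H}}/\beta$.

## 5 Offline-to-Online Adaptation by Filtering

O2O-LSVI certifies a pair when its confidence interval has width of order $\beta$. This can take $dL/\beta^2$ visits, even at the last stage. We certify by a separate procedure that does not use the covering number.

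### 5.1 Certifying the Reference

Fix a stage $h$ and write $q=Q_{\mathrm{ref},h}$. Set

$$J=\lfloor\log_2K\rfloor+2,\quad\delta=\frac1{5JH^2K},\quad\kappa=\frac\beta{8\sqrt K},\quad\Gamma=\kappa\mathbb Z\cap[0,H],$$

$$\ell=\log\frac{6K|\Gamma|}{\delta},\quad m=\Big\lceil\frac{2048H^2\ell}{\beta^2}\Big\rceil,\quad\eta=\frac{\beta}{32H^2}.$$

A *filter* either stops a pair or passes it. It is built to pass at most half of the inaccurate pairs it receives, so that none reaches the last of $J$ filters in series.

**Lists.** A filter keeps lists $S_1,\dots,S_m$, initially empty. A list $S$ *explains* $z$ if, for all $f,f'\in\mathcal F_h$:

- (E1) $\|f-f'\|_S\le\beta/4$ implies $|f(z)-f'(z)|\le\beta/4$;
- (E2) $f=q$ on $S$ implies $|f(z)-q(z)|<\beta$.

**Experts.** An expert $e=(j,v)\in[m]\times(\Gamma\cup\{*\})^K$ is a guess of the values of $Q_h^\star$ on $S_j$. A function $f\in\mathcal F_h$ *fits* $e$ if $|f(z_i)-v_i|\le\kappa$ for each current entry $z_i$ of $S_j$, where $v_i=*$ is read as $q(z_i)$. For $\sigma\in\{+,-\}$, the expert *votes* $\sigma$ at $z$ if some fitting $f$ has $\sigma(f(z)-q(z))>\beta/2$. If $v$ has $b$ entries other than $*$, its prior weight is

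$$\mu_e=\frac1m\Big(\frac K{K+1}\Big)^{K-b}\big((K+1)|\Gamma|\big)^{-b}.$$

These weights sum to one.

**Scores.** For each sign, each expert holds two accounts $A_e^\sigma$ and $\bar A_e^\sigma$, initially $\mu_e/2$. At $z$, let $A$ be the sum of $A_e^\sigma$ over the experts voting $\sigma$, and let $\bar A$ be the sum of $\bar A_e^\sigma$ over the others. The score is $p^\sigma(z)=A/(A+\bar A)$. The filter *passes* $z$ if every list explains $z$ and both scores are below $1/2$.

**Updates.** A filter is fed a pair $z$ together with an interval $[y^-,y^+]\subseteq[0,H]$. If some list fails to explain $z$, then $z$ is appended to the first such list. Otherwise we say that $z$ is *scored*. In that case, for each sign, put $G^\sigma=\sigma(y^\sigma-q(z))-\beta/2$ and update

$$A_e^\sigma\leftarrow A_e^\sigma\big(1+\eta(1-p^\sigma)G^\sigma\big)\ \text{ if $e$ votes }\sigma,\qquad\bar A_e^\sigma\leftarrow\bar A_e^\sigma\big(1-\eta p^\sigma G^\sigma\big)\ \text{ otherwise}.$$

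Since $|\eta G^\sigma|\le1/16$, all accounts stay positive.

### 5.2 Proposed Algorithm

Let $\alpha^2=4H^2(2L_{\mathcal F}+\log(1/\delta))+10$ and $V_f(s)=\max_af(s,a)$. Define

$$\mathcal L_h^k(f,f')=\sum_{i<k}\big(f(z_h^i)-R_h^i-V_{f'}(s_{h+1}^i)\big)^2.$$

**Algorithm 1 (O2O-Filter).** Create $J$ filters for each stage. In episode $k$:

1. Let $\mathcal C_h^k$, the *certified* set, consist of the pairs that all stage-$h$ filters pass.
2. Let $\mathcal V^k$ consist of the tuples $f\in\prod_{h\le H+1}\mathcal F_h$ such that, for every $h\le H$,
$$f_h=Q_{\mathrm{ref},h}\text{ on }\mathcal C_h^k,\qquad\mathcal L_h^k(f_h,f_{h+1})\le\inf_{g\in\mathcal F_h}\mathcal L_h^k(g,f_{h+1})+\alpha^2.$$
3. Set $\hat Q_h^k=\sup_{f\in\mathcal V^k}f_h$ and $\check Q_h^k=\inf_{f\in\mathcal V^k}f_h$ pointwise. Use zero if $\mathcal V^k$ is empty.
4. Run the policy $\pi^k$ that is greedy for $\hat Q^k$.
5. For each $h$, feed $z_h^k$ and the interval $[R_h^k+\check Q_{h+1}^k(z_{h+1}^k),\,R_h^k+\hat Q_{h+1}^k(z_{h+1}^k)]$ to the stage-$h$ filters in order. End with the first filter that stopped $z_h^k$ in step 1, or with the last filter if none did.

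## 6 Theoretical Analysis

**Theorem 6.1 (Upper bound).** *Suppose Assumption 3.1 holds and the reference is $\beta$-separable with coverage $\rho$. For any $d\ge d_{\mathcal F}$ and $L\ge L_{\mathcal F}$, Algorithm 1 satisfies*

$$\mathrm{Reg}=\widetilde O\Big(\min\Big\{\frac{H^4dL}{\beta}\Big(\frac1L+\frac{\rho K\beta^2}{H^4dL}\Big)^{2^{-H}}+H^2\sqrt{\rho KdL},\;H^2\sqrt{KdL}\Big\}\Big).$$

Since $x^{2^{-H}}\le1+\sqrt x$, this is never of larger order than (1). To combine it with the lower bound, call a learner *$C$-safe* if its regret is at most $C\sqrt{KdL}$ on every complete, $\beta$-separable instance of the given class.

**Corollary 6.2 (Optimal overhead and break-even point).** *Fix $H$ and take parameters and class sizes as in Theorem 4.1. Put $K_\star=dL/\gamma^2$ and $K=tK_\star$ with $t\ge1$.*

1. *If $t>4C^2$, every $C$-safe learner has regret at least $\sqrt{K_\star dL}/(256H)$ on some instance with coverage $\rho$.*
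2. *Algorithm 1 is $\widetilde O(1)$-safe. Its regret is $\widetilde O(\sqrt{K_\star dL})$ if $\rho=0$, and $\widetilde O\big((t^{2^{-H}-1/2}+\sqrt\rho)\sqrt{KdL}\big)$ if $H\ge2$.*

*In particular, for $\rho=0$ the optimal regret of $\widetilde O(1)$-safe learners is $\widetilde\Theta(dL^{1-2^{-H}}/\beta)$ once $t$ exceeds a polylogarithmic factor.*

**Remark 6.3.** For $H\ge2$,

$$K_\star\asymp\frac{dL}{\beta^2}\max\Big\{L^{-1/2^{H-1}},\ \rho^{1/(2^{H-1}-1)}\Big\}.$$

Near $K_\star$ episodes, the reference saves a safe learner only logarithmic factors. Beyond $K_\star$, the saving grows polynomially until it reaches $1/\sqrt\rho$.

**Remark 6.4.** The term in $\rho$ inside the parentheses of Theorem 6.1 cannot be deleted. Take $H=2$, $\rho=L^{-1/4}$ and $K=\widetilde\Theta(K_\star)$. The lower bound has order $dL^{7/8}/\beta$, while the bound without that term would be $\widetilde O(dL^{3/4}/\beta)$.

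## 7 Conclusion

The overhead in (1) can be reduced by the factor $L^{2^{-H}}$, and at a fixed horizon by no more. Separation makes verification cheaper than estimation at the last stage. Each earlier stage keeps only the square root of that saving, because errors inherited from later stages can satisfy the separation condition on their own.

## A Proof of Theorem 6.1

### A.1 Sets

Let $w_h^k=\hat Q_h^k-\check Q_h^k$ and $W_h=\sum_kw_h^k(z_h^k)$. Let $U_h$ count the episodes with $z_h^k\notin\mathcal C_h^k$, and let $B_h$ count those in which $z_h^k$ is inaccurate. Then $\mathbb EB_h\le\rho K$.

The unobserved label $y_h^k=R_h^k+V_{h+1}^\star(s_{h+1}^k)$ has conditional mean $Q_h^\star(z_h^k)$. A pair *has sign* $\sigma$ if $\sigma(Q_h^\star-q)\ge\beta$ there.

Fix a stage, a filter, a sign $\sigma$ and a time. Let $\mathcal I$ be the set of episodes so far in which the filter scored a pair of sign $\sigma$, and let $\mathcal I'$ be the set of other episodes in which it scored a pair. Write $p_k$ for the score used in episode $k$, and put $G_k^\star=\sigma(y_h^k-q(z_h^k))-\beta/2$.

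### A.2 High Probability Events

Let $\mathcal E$ be the event on which the following hold. First, for all $h,k$, $f\in\mathcal F_h$ and $f'\in\mathcal F_{h+1}$, with $g=\mathcal T_hV_{f'}$,

$$\mathcal L_h^k(f,f')-\mathcal L_h^k(g,f')\ge\tfrac12\|f-g\|_{z_h^{<k}}^2-\alpha^2.\tag{3}$$

Second, for every stage, filter, sign and time,

$$\frac{\eta\beta}4\sum_{k\in\mathcal I}(1-p_k)\le\sum_{k\in\mathcal I}\log\big(1+\eta(1-p_k)G_k^\star\big)+\log\frac1\delta,\tag{4}$$

$$\frac{\eta\beta}4\sum_{k\in\mathcal I'}p_k\le\sum_{k\in\mathcal I'}\log\big(1-\eta p_kG_k^\star\big)+\log\frac1\delta.\tag{5}$$

For (3), put $\Delta_i=(f-g)(z_h^i)$ and $\xi_i=R_h^i+V_{f'}(s_{h+1}^i)-g(z_h^i)$. The claim is that $Z_k=\sum_{i<k}(2\xi_i\Delta_i-\Delta_i^2/2)\le\alpha^2$. For fixed $f,f'$, Hoeffding's lemma makes $\exp(Z_k/(4H^2))$ a supermartingale. Apply Ville's inequality and a union bound over the two covers. Passing from the covers to the classes changes $Z_k$ by at most $10$. Hence (3) fails with probability at most $H\delta$.

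Given the history up to $z_h^k$, the mean of $G_k^\star$ is at least $\beta/2$ on $\mathcal I$ and at most $-\beta/2$ on $\mathcal I'$. That history also determines $p_k$ and membership in $\mathcal I$ and $\mathcal I'$. Lemma C.1 therefore gives (4) and (5), and

$$\Pr(\mathcal E^c)\le H\delta+4JH\delta\le\frac1{HK}.$$

### A.3 Supporting Lemmas

**Lemma A.1 (One filter).** *On $\mathcal E$, suppose every interval fed to a filter so far contained its label $y_h^k$. Let $W$ be the total length of these intervals and $B$ the number of inaccurate pairs fed.*

1. *The filter passed at most $B/2$ of those inaccurate pairs.*
2. *If $B=0$, it now stops every inaccurate pair.*
3. *If $m\le K$, it scored and stopped at most $(B+m)/4+32W/\beta$ accurate pairs.*

**Lemma A.2 (Certification).** *On $\mathcal E$, $Q^\star\in\mathcal V^k$ for all $k$, and*

$$U_h\le Jm(3d_h+2)+2B_h+32JW_{h+1}/\beta.$$

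Let $I_k$ indicate that $Q^\star\in\mathcal V^k$ and that (3) holds at index $k$. It is determined before episode $k$. Put $b_h^k(z)=3\alpha D_h(z;z_h^{<k})\mathbf 1\{z\notin\mathcal C_h^k\}$ and $\hat V_h^k=\max_a\hat Q_h^k$.

**Lemma A.3 (Envelopes).** *If $I_k=1$, then $\hat Q_h^k\ge Q_h^\star$ and*

$$\hat Q_h^k-\mathcal T_h\hat V_{h+1}^k\le b_h^k,\qquad w_h^k(z)\le2b_h^k(z)+\mathbb E_{s'\sim P_h(\cdot|z)}\,w_{h+1}^k\big(s',\pi_{h+1}^k(s')\big).$$

### A.4 Detailed Proof

*Proof of Theorem 6.1.* Cauchy–Schwarz gives $\sum_kb_h^k(z_h^k)\le3\alpha\sqrt{d_hU_h}$. Define

$$X_h=3\alpha\sum_{j\ge h}\sqrt{d_j\,\mathbb EU_j},\qquad X_{H+1}=0.$$

Telescope the two inequalities of Lemma A.3 along $\pi^k$, and use that every $I_k=1$ on $\mathcal E$. This gives

$$\mathrm{Reg}\le X_1+1,\qquad\mathbb E[W_h\mathbf 1_{\mathcal E}]\le\mathbb E\sum_kI_kw_h^k(z_h^k)\le2X_h.$$

The bound $U_j\le K$ yields the second entry of the minimum. For the first entry, Lemma A.2 gives

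$$\mathbb EU_j\le3Jm(d_j+1)+2\rho K+64JX_{j+1}/\beta.$$

We have $X_{j+1}\le X_{h+1}$ for $j\ge h$, and $\sum_j\sqrt{d_j}\le H\sqrt d$. Therefore

$$X_h\le a+\sqrt{YX_{h+1}},\quad\text{where}\quad a=3\alpha H\big(d\sqrt{3Jm}+\sqrt{2\rho Kd}\big),\quad Y=\frac{576\alpha^2H^2Jd}{\beta}.$$

Let $x_h=\max\{a,\,Y(a/Y)^{2^{h-H}}\}$. Then $\sqrt{Yx_{h+1}}\le x_h$ for $h<H$, so backward induction gives $X_h\le4x_h$. Finally, substitute

$$a=\widetilde O\big(H^3d\sqrt L/\beta+H^2\sqrt{\rho KdL}\big),\qquad Y=\widetilde O(H^4dL/\beta)$$

into $x_1$, which is nondecreasing in both $a$ and $Y$. ∎

*Proof of Corollary 6.2.* If $t>4C^2$, then $\gamma K/2>C\sqrt{KdL}$, so the first alternative of Theorem 4.1 holds. Since $dL/\gamma=\sqrt{K_\star dL}$, item 1 follows.

For item 2, put $y=\beta/\gamma$. By (2), $1/L\le y^{2^H}$ and $\rho K\beta^2/(dL)=\rho ty^2\le ty^{2^H}$. Insert these bounds in Theorem 6.1 and use $ydL/\beta=\sqrt{K_\star dL}=t^{-1/2}\sqrt{KdL}$. ∎

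### A.5 Detailed Proof of Supporting Lemmas

*Proof of Lemma A.1.* By (E2) with $f=Q_h^\star$, a list that explains an inaccurate pair must contain one. This proves item 2. It also shows that no inaccurate pair is passed unless $B\ge m$. We may thus assume $m\le K$.

Some list $S_j$ has $b\le B/m$ inaccurate entries. Let $e=(j,v)$ guess $Q_h^\star$ to within $\kappa$ at those entries, with $*$ elsewhere. Then

$$\log\frac2{\mu_e\delta}\le(b+1)\ell.$$

At every earlier time, $Q_h^\star$ fitted $e$, and any fitting $f$ had $\|f-Q_h^\star\|_{S_j}\le2\kappa\sqrt K=\beta/4$. By (E1), such an $f$ was within $\beta/4$ of $Q_h^\star$ at each scored pair. By separability, $e$ voted $\sigma$ exactly on $\mathcal I$.

An update changes the sum of all accounts of sign $\sigma$ by $\eta G^\sigma((1-p^\sigma)A-p^\sigma\bar A)=0$. Both accounts of $e$ therefore stay at most one. Since the interval contains the label,

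$$G_k^\star\le G_k^\sigma\le G_k^\star+(y^+-y^-).$$

It follows that the sum of logarithms in (4) is at most $\log(2/\mu_e)$, and the sum in (5) is at most $\log(2/\mu_e)+2\eta W$. Using $4\ell/(\eta\beta)\le m/16$, we obtain

$$\sum_{k\in\mathcal I}(1-p_k)\le\frac{B+m}{16},\qquad\sum_{k\in\mathcal I'}p_k\le\frac{B+m}{16}+\frac{8W}\beta.$$

A passed inaccurate pair contributes at least $1/2$ to the first sum for its sign. There are thus at most $(B+m)/4$ of them, which is at most $B/2$ when $B\ge m$. A scored and stopped accurate pair contributes at least $1/2$ to the second sum for some sign. This proves item 3. ∎

*Proof of Lemma A.2.* Suppose $Q^\star\in\mathcal V^i$ for all $i<k$. Since $\pi^i$ is greedy,

$$\check Q_{h+1}^i(z_{h+1}^i)\le V_{h+1}^\star(s_{h+1}^i)\le\hat Q_{h+1}^i(z_{h+1}^i).$$

So all earlier intervals contain their labels. By Lemma A.1, filter $j$ has received at most $2^{1-j}B_h$ inaccurate pairs. For $j=J$ this is less than one, so $\mathcal C_h^k$ contains only accurate pairs. Together with (3) for $f'=Q_{h+1}^\star$, this gives $Q^\star\in\mathcal V^k$.

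The bound on $U_h$ is trivial if $K\le m(3d_h+2)$, so assume otherwise. We claim that each list has at most $3d_h+1$ entries.

Every entry violates (E1) or (E2) with respect to its predecessors. Let $f'$ witness the last violation of (E2), if there is one. If $f$ witnesses an earlier violation of (E2) at $z_i$, then $f=f'=q$ on $z_{<i}$ and $|f(z_i)-f'(z_i)|\ge\beta$. So $z_i$ also violates (E1). After deleting at most one entry, we have $n$ entries that all violate (E1).

Repeat each of them $r=\lceil16H^2/\beta^2\rceil\le m$ times. At each position, a witness with difference $x>\beta/4$ gives

$$D_h^2\ge\frac{x^2}{r\beta^2/16+rx^2+H^2}\ge\frac1{3r}.$$

Hence $\min\{nr,K\}\le3rd_h<K$, and so $n\le3d_h$.

An uncertified visit is inaccurate, or is appended to a list, or is accurate and stopped by a score. Summing item 3 of Lemma A.1 over the filters gives

$$U_h\le B_h+Jm(3d_h+1)+\frac{2B_h+Jm}4+\frac{32JW_{h+1}}\beta,$$

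which implies the claim. ∎

*Proof of Lemma A.3.* Optimism follows from $Q^\star\in\mathcal V^k$. On $\mathcal C_h^k$ both envelopes equal $Q_h^\star$, so both inequalities hold there.

At any other pair $z$, take $f\in\mathcal V^k$ and $g=\mathcal T_hV_{f_{h+1}}\in\mathcal F_h$. By (3), $\|f_h-g\|_{z_h^{<k}}^2\le4\alpha^2$. Hence $|f_h(z)-g(z)|\le b_h^k(z)$. Also,

$$\check Q_{h+1}^k(s',\pi_{h+1}^k(s'))\le V_{f_{h+1}}(s')\le\hat V_{h+1}^k(s').$$

Taking the supremum and the infimum over $f$ completes the proof. ∎

## B Proofs of the Lower Bounds

### B.1 Construction

Symbols in this appendix are local to it. Set

$$\nu=\sqrt L,\quad\iota=\log(2dHK),\quad m_0=\lceil d/L\rceil,\quad N=\lceil576H^4Ke^L\rceil,$$

$$n_1=\lceil60\iota\rceil,\qquad n=\lceil\max\{208\log N,\ 768Ln_1\}\rceil=O(L\iota).$$

**Needles.** Let $\mathcal X=[N^6]$ be a set of contexts and let $\Theta=[N]^2$. The first coordinate $a_\theta$ of $\theta\in\Theta$ is its *needle*. With signs $\chi_\theta(x,a)\in\{\pm1\}$ fixed by Lemma B.1, put

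$$g_\theta(x,a)=\chi_\theta(x,a)+\nu\,\mathbf 1\{a=a_\theta\},\qquad(x,a)\in\mathcal X\times[N].$$

**Levels.** Given a depth $D$ and $\omega_D\in[1,\nu/4]$, define

$$\omega_i=\sqrt{\omega_{i+1}},\quad\tau_i=1/\omega_{i+1}\quad(i<D),\qquad\tau_D=0,\qquad\epsilon_i=4\beta\omega_i/\nu,\qquad\gamma=\beta\omega_1.$$

Since $\nu\ge4$, direct substitution gives

$$\epsilon_i\le\beta,\qquad\tau_i(\nu-1)\epsilon_{i+1}\ge3\beta,\qquad\prod_{j<i}\tau_j=\frac{\epsilon_1^2}{\epsilon_i^2},\qquad\nu\epsilon_1=4\gamma.\tag{6}$$

**The MDPs for Theorem 4.1.** Take $D=H$, and choose $\omega_H$ so that $\gamma$ agrees with (2). The states are the contexts and an absorbing sink that pays $1/2$ per step. The initial state is a uniform context. The actions are *stop* and the *probes* $(j,a)\in[m_0]\times[N]$. We call $j$ the *block* of the probe.

In $M_0$, at a context at stage $h$:

- Stop pays $1/2+\gamma\mathbf 1\{h=1\}$ and leads to the sink.
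- A probe pays a Bernoulli$(1/2)$ reward. It leads to a fresh uniform context with probability $\tau_h$, and to the sink otherwise.

A member of $\mathcal M$ is indexed by $(j_h,\theta_h)_{h\le H}$. It changes the mean reward of probe $(j_h,a)$ at context $x$ and stage $h$ to $1/2+\epsilon_hg_{\theta_h}(x,a)$, which lies in $[7/16,13/16]$.

The reference is the optimal $Q$-function of $M_0$. If $\omega_H<\nu/4$, we change it to zero on the stage-$H$ probes at contexts.

**The class.** Partition the pairs into three *cells*: sink pairs, stop pairs and probe pairs. The last cell consists of $m_0$ blocks, each a copy of $\mathcal X\times[N]$. Let $\mathcal F_h$ consist of the functions into $[0,H-h+1]$ of the form

$$(\text{a function constant on each cell})+t\cdot(\text{one }g_\theta\text{ placed on one block}),\qquad t\in\mathbb R.\tag{7}$$

Every backup $\mathcal T_hV$ in each of the MDPs has this form, so the class is complete.

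### B.2 Supporting Lemmas

For $T\subseteq\mathcal X\times[N]$ with $|T|=3n$, call $\theta$ *exceptional* if $\|g_\theta-tg_{\theta'}-c\|_T^2<n/12$ for some $\theta'\ne\theta$ and some reals $t,c$.

**Lemma B.1 (Signs).** *The signs can be chosen so that:*

1. *$\mathbb E_{x\sim\mathrm{Unif}(\mathcal X)}\big(\sum_\theta v_\theta\chi_\theta(x,a)\big)^2\le2\|v\|_2^2$ for all $a$ and all $v\in\mathbb R^\Theta$.*
2. *Every $T$ of size $3n$ has fewer than $2n$ exceptional indices.*

*Proof.* Draw the signs independently and uniformly. By Hoeffding's inequality, outside probability $2N^5e^{-N^2/2}<1/2$, all correlations $\mathbb E_x[\chi_\theta(x,a)\chi_{\theta'}(x,a)]$ with $\theta\ne\theta'$ have size at most $N^{-2}$. Gershgorin's theorem then gives item 1.

For item 2, fix $T$ and $\theta\ne\theta'$, and condition on all signs except those of $\theta$. Split $T$ into $n$ triples. On each triple, choose a unit vector $w$ orthogonal to $g_{\theta'}$ and to the constants. Some coordinate of $w$ has size at least $1/\sqrt3$. So $|\langle w,g_\theta\rangle|\ge1/\sqrt3$ with probability at least $1/2$, independently across triples. If this happens on $n/4$ triples, Bessel's inequality shows that $\theta'$ does not make $\theta$ exceptional. Thus $(\theta,\theta')$ is a witnessing pair with conditional probability at most $e^{-n/8}$.

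Given $2n$ exceptional indices, we can greedily select $n$ witnessing pairs $(\theta_i,\theta_i')$ such that $\theta_i$ appears in no earlier pair. By successive conditioning, a fixed sequence of this kind is witnessing with probability at most $e^{-n^2/8}$. There are at most $N^{21n}$ sets $T$ and $N^{4n}$ sequences. Item 2 therefore fails with probability at most $(N^{25}e^{-n/8})^n<1/2$. ∎

**Lemma B.2 (Complexity).** *Suppose there are $c_0$ cells, each consisting of $m_0$ blocks or containing none. The class (7) has $d_h=O(c_0d\iota^3)$ and $\log\mathcal N_h=O(L+c_0\iota)$.*

*Proof.* The class is a union of at most $c_0m_0N^2$ sets, each bounded by $H$ and contained in a space of dimension $c_0+1$. The volumetric covering bound gives the second claim.

Call $z$ *independent* of a list $S$ if some difference $u$ of two class members has $u(z)^2>K^{-1}+\|u\|_S^2$. Consider a sequence of length at most $K$ in which each point is independent of its predecessors. Its points are distinct, and its subsequences have the same property. It has at most one point in each cell without blocks. We claim that it has $O(n\iota)$ points in each block.

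Let $T$ be its first $3n$ points in a block, and let $E$ be the exceptional set of $T$. On this block, the witness for a later point $z$ can be written $u=tg_\theta+t'g_{\theta'}+c$ with $\theta\ne\theta'$. It satisfies $\|u\|_T<|u(z)|$.

The witnesses with both indices in $E$ lie in a space of dimension at most $2n$. By Lemma C.2, they account for at most $58n\iota$ points.

If instead $\theta\notin E$, then $|t|\sqrt{n/12}\le\|u\|_T$. Hence

$$\|tg_\theta\|_\infty\le2\nu\sqrt{12/n}\;|u(z)|\le\frac{|u(z)|}{4\sqrt{n_1}},$$

and the same holds for $\theta'$. Delete the non-exceptional terms from $u$ to obtain $\tilde u$. Then $\|u-\tilde u\|_\infty\le|u(z)|/(2\sqrt{n_1})$.

Group these points by the exceptional index that remains, if any. There are at most $2n$ groups. Within a group, the functions $\tilde u$ span at most two dimensions. Suppose a group had $n_1$ points. Let $z$ be one of them, and let $S$ be its predecessors among those $n_1$ points. The triangle inequality gives

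$$|\tilde u(z)|\ge\tfrac12|u(z)|,\qquad\sqrt{K^{-1}+\|\tilde u\|_S^2}\le\tfrac32|u(z)|.$$

Lemma C.2 would then give $n_1\le58\iota$, which is false. This proves the claim, and the whole sequence has length $O(c_0m_0n\iota)=O(c_0d\iota^2)$.

Now take arbitrary $z_1,\dots,z_K$, and place each in the first layer of which it is independent. Every point is independent of an empty layer, because the class contains the constants $0$ and $1$. If $z_i$ lands in layer $j$, then every difference $u$ satisfies

$$(j-1)u(z_i)^2\le1+\|u\|_{z_{<i}}^2,\qquad u(z_i)^2\le H^2.$$

So $D_h^2(z_i;z_{<i})\le2/j$. Summing over the layers proves the first claim. ∎

**Lemma B.3 (Indistinguishability).** *Suppose each of $D\le H$ levels is offered at most once per episode. At an offer, the learner sees a fresh uniform context $x$, and may choose $a\in[N]$ and observe a coin $\xi\in\{\pm1\}$. The coin has mean $0$ under $\mathbb P_0$. Under $\mathbb P_{\boldsymbol\theta}$, for $\boldsymbol\theta\in\Theta^D$, its mean at level $i$ is $\lambda_ig_{\theta_i}(x,a)$, where $0<\lambda_i\le1/(\nu+1)$. All other conditional laws coincide. Let $T_i$ count the coins at level $i$, and suppose*

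$$\lambda_i^2\,\mathbb E_0T_i\le\frac L{4D}\qquad\text{for all }i.$$

*Then for some $\boldsymbol\theta$, with $\mathbb P_{\boldsymbol\theta}$-probability at least $1/4$, the needle $a_{\theta_i}$ is never chosen at any level $i$.*

*Proof.* Fix a level $i$. Let $Z_\theta$ be the product of $1+\lambda_i\chi_\theta(x,a)\xi$ over its coins, stopped after $\lfloor L/\lambda_i^2\rfloor$ coins. Under $\mathbb P_0$ this is a martingale. Each coin multiplies its conditional second moment by $1+\lambda_i^2$, so $\mathbb E_0Z_\theta^2\le e^L$ at all times.

Put $\Lambda_i=N^{-2}\sum_\theta Z_\theta$. Condition on the history before an offer, and bound the contribution of the chosen action by the sum over all actions. By Lemma B.1, the conditional variance of the increment of $\Lambda_i$ is at most

$$\sum_a\mathbb E_x\Big(N^{-2}\sum_\theta Z_\theta\chi_\theta(x,a)\Big)^2\le2N^{-3}\sum_\theta Z_\theta^2.$$

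Thus $\mathbb E_0(\Lambda_i-1)^2\le2Ke^L/N$ at the end.

Obtain $\Lambda_i'$ by deleting the terms whose needle was chosen at level $i$. There are at most $KN$ such terms, so Cauchy–Schwarz gives $\mathbb E_0(\Lambda_i-\Lambda_i')\le\sqrt{Ke^L/N}$. Therefore

$$\mathbb E_0|\Lambda_i'-1|\le3\sqrt{Ke^L/N}\le\frac1{8D^2}.$$

Let $\mathcal G$ be the event that $T_i\le L/\lambda_i^2$ and $\Lambda_i'\ge1-1/(2D)$ for all $i$. Markov's inequality gives $\mathbb P_0(\mathcal G)\ge1/2$. On histories in $\mathcal G$ that avoid the needles of $\boldsymbol\theta$, the likelihood ratio is the product over levels of $Z_{\theta_i}$. Averaged over $\boldsymbol\theta$, the probability of avoiding the needles is thus at least $\mathbb E_0[\mathbf 1_{\mathcal G}\prod_i\Lambda_i']\ge1/4$. ∎

### B.3 Detailed Proof

*Proof of Theorem 4.1.* Lemma B.2 gives the complexity bounds.

**Separation.** In any $M\in\mathcal M$, playing the needle and then stopping shows that $V_h^\star(x)\ge(H-h+1)/2+(\nu-1)\epsilon_h$. By (6), every probe at a context at stage $h<H$ therefore has

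$$Q_h^\star-Q_{\mathrm{ref},h}\ge\tau_h(\nu-1)\epsilon_{h+1}-\epsilon_h\ge2\beta.$$

Stop pairs and sink pairs are accurate. If $\omega_H=\nu/4$, the error at a stage-$H$ probe is $0$ or $\beta g_{\theta_H}$, and $|g_{\theta_H}|\ge1$. If $\omega_H<\nu/4$, that error is at least $7/16\ge\beta$, both in $M$ and in $M_0$.

**Coverage.** If $\omega_H=\nu/4$, the reference is exact in $M_0$. Otherwise it errs in $M_0$ only at stage-$H$ contexts. By (6) and (2), these are reached with probability at most $\epsilon_1^2/\epsilon_H^2=\omega_1^{2-2^H}=\rho$.

**Regret.** Let $T$ count the episodes that begin with a probe. Then $\mathrm{Reg}(M_0)=\gamma\,\mathbb E_0T$. Suppose this is below $dL/(256H\gamma)$. At each stage, let $j_h$ be the block with the fewest expected probes in $M_0$. The rewards of that block are coins with $\lambda_h=2\epsilon_h$. By (6),

$$\lambda_h^2\,\mathbb E_0T_h\le\frac{4\epsilon_1^2\,\mathbb E_0T}{m_0}\le\frac{64\gamma\,\mathrm{Reg}(M_0)}{d}\le\frac L{4H}.$$

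Lemma B.3 gives an $M\in\mathcal M$ in which, with probability at least $1/4$, the stage-1 needle is never played. At stage 1, every other probe has gap at least $(\nu-2)\epsilon_1\ge2\gamma$. Stop has gap at least $(\nu-1)\epsilon_1-\gamma\ge2\gamma$. Hence $\mathrm{Reg}(M)\ge\gamma K/2$. ∎

*Proof of Theorem 4.2.* Take $\omega_D=\nu/4$, and choose $D$ so that $\omega_1\in[2,4)$. Then

$$D\le\log_2\log_2L\le H/3,\qquad\tau_i\le1/4,\qquad2\beta\le\gamma<4\beta.$$

Put $R=\lfloor H/3\rfloor\ge H/5$, so that $\beta\le R/(4\nu)$.

**The MDPs.** The states are an initial waiting state, contexts $(i,x)\in[D]\times\mathcal X$, and two absorbing states $\top$ and $\bot$. The only reward is $1$ per step in $\top$ during the last $R$ stages. To *exit* is to move to $\top$ or $\bot$, and a fair exit chooses uniformly. We add an action *wait*. In $M_0$:

- Stop, in the waiting state at stage 1, exits to $\top$ with probability $1/2+\gamma/R$.
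- Wait, in the waiting state at a stage $t<R$, stays there.
- A probe, in the waiting state at a stage $t\le R$, leads to a uniform level-1 context.
- A probe, at a level-$i$ context at stage $t+i$ with $t\in[R]$, draws a fair coin. With probability $\tau_i$ it leads to a uniform level-$(i+1)$ context. Otherwise it exits, to $\top$ exactly when the coin is $+1$.
- All other non-absorbing pairs exit fairly.

Every episode exits by stage $R+D\le H-R$, so reaching $\top$ is worth $R$. The reference is the optimal $Q$-function of $M_0$.

A member of $\mathcal M$ selects $t^\star\in[R]$ and $(j_i,\theta_i)_{i\le D}$. It gives the coin of block $j_i$, at level $i$ and stage $t^\star+i$, the mean $\lambda_ig_{\theta_i}$, where

$$\lambda_i=\frac{2\epsilon_i}{(1-\tau_i)R}\le\frac{8\epsilon_i}{3R},\qquad\lambda_i(\nu+1)\le\frac56.$$

This adds exactly $\epsilon_ig_{\theta_i}$ to the value of the probe, apart from the continuation.

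**Class and separation.** Use the class (7) with $2D+5$ cells: probes and non-probes at each level, the three kinds of action in the waiting state, and the two absorbing states. The class is complete, and Lemma B.2 bounds its complexity.

At the levels entered at time $t^\star$, separation follows from (6) as before. Entering at $t^\star$ and waiting before $t^\star$ gain a common amount of at least $(\nu-1)\epsilon_1\ge3\gamma$. All other values are unchanged.

**Regret.** Let $T$ count the episodes that do not stop at stage 1, so that $\mathrm{Reg}(M_0)=\gamma\,\mathbb E_0T$. Let $t^\star$ be the entry time used least in expectation in $M_0$, and then choose the least used blocks for that time. We may reveal every coin to the learner, who is free to ignore it. Then

$$\lambda_i^2\,\mathbb E_0T_i\le\frac{8\epsilon_1^2\,\mathbb E_0T}{R^3m_0}\le\frac{128\gamma\,\mathrm{Reg}(M_0)}{R^3d}.$$

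If $\mathrm{Reg}(M_0)\le R^3dL/(2048D\beta)$, Lemma B.3 applies. Consider an episode without the level-1 needle. It either fails to enter at $t^\star$, with gap at least $3\gamma-\gamma$, or enters and then has gap at least $(\nu-2)\epsilon_1\ge2\gamma$. Hence some $M\in\mathcal M$ has $\mathrm{Reg}(M)\ge\gamma K/2\ge\beta K$. ∎

*Proof of Proposition 4.3.* Use the MDPs and class of Section B.1 with $\gamma=0$ and all $\tau_h=0$. Start at a uniform context with probability $\rho$, and at the sink otherwise. Perturb only stage 1, with $\epsilon=\frac14\sqrt{d/(\rho K)}\le1/(4\nu)$. Let the reference be zero on stage-1 probes at contexts, and exact elsewhere. It is $\beta$-separable with coverage $\rho$.

The least used block has $4\epsilon^2\,\mathbb E_0T_1\le4\epsilon^2\rho K/m_0\le L/4$. By Lemma B.3, in some instance the needle is never played with probability at least $1/4$. Initial states are independent of the past. So in expectation, at least $\rho K/4-1\ge\rho K/8$ episodes start at a context and miss the needle. Each has gap at least $\nu\epsilon/2$, which gives the claim. ∎

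## C Technical Lemmas

**Lemma C.1.** *Let $a_i\in[0,1]$ be predictable. Let $|Y_i|\le2H$, with conditional mean at least $\beta/2$ whenever $a_i>0$. For $\eta=\beta/(32H^2)$, with probability at least $1-\delta$, for all $t$,*

$$\frac{\eta\beta}4\sum_{i\le t}a_i\le\sum_{i\le t}\log(1+\eta a_iY_i)+\log\frac1\delta.$$

*Proof.* We have $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$. The conditional mean of $(1+\eta a_iY_i)^{-1}$ is therefore at most

$$1-\eta a_i\beta/2+8\eta^2H^2a_i\le e^{-\eta\beta a_i/4}.$$

So $\prod_{i\le t}e^{\eta\beta a_i/4}/(1+\eta a_iY_i)$ is a nonnegative supermartingale started at one. By Ville's inequality, it ever exceeds $1/\delta$ with probability at most $\delta$. ∎

**Lemma C.2.** *Let $r\le K$, and let $u_1,\dots,u_r$ be functions bounded by $2H$ that span at most $s$ dimensions. If $9u_i(z_i)^2\ge K^{-1}+\sum_{j<i}u_i(z_j)^2$ for all $i$, then $r\le29s\iota$, where $\iota=\log(2dHK)$.*

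*Proof.* Let $\phi_j=(u_i(z_j))_{i\le r}$ and $\Sigma_i=K^{-1}I+\sum_{j<i}\phi_j\phi_j^\top$. Cauchy–Schwarz against the $i$th coordinate vector gives $\phi_i^\top\Sigma_i^{-1}\phi_i\ge1/9$. The vectors $\phi_j$ span at most $s$ dimensions. The matrix determinant lemma then gives

$$(10/9)^r\le\det(K\Sigma_{r+1})\le(1+4K^3H^2)^s\le e^{3s\iota}.$$

Taking logarithms proves the claim. ∎

## D Limitations

The lower bounds assume $L\le d$ and small $\beta$. They use a nonlinear class with many actions, so they do not determine the overhead for linear MDPs. For long horizons, a factor of $H$ separates the upper and lower bounds. For $\rho>0$ and intermediate $K$ beyond the break-even point, the bounds can differ by up to $L^{2^{-H}}$. Algorithm 1 is analyzed in expectation and for exactly separable references, and it is not computationally efficient.
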